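\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\head}[1]{\vspace{0.4cm}\noindent{\bf #1}\ }

\begin{document}

\title{Order Statistics with Two-Sided Random Shifts: A Uniqueness Theorem and a Classification of Logistic Shift Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $X_{k,n}+A\eqd X_{m,N}-B$ between two different order statistics with $k\le m$ and $n-k\ge N-m$, where $A$ and $B$ are arbitrary independent integrable shifts. We prove that a continuous parent distribution solving it is determined by the mean of $X_{k,n}$ and the values of its characteristic function at those $t>0$ where the characteristic function of $A+B$ is real and non-negative. If there is no such $t$, there is at most one continuous solution up to location. We then classify the exponential shift identities between two logistic order statistics, for all ranks and sample sizes and with no regularity assumptions. After common terms are cancelled, a single identity characterizes the logistic distribution up to location if and only if its exponential shifts all stand on one side or are at most four in number. With $\nu\ge5$ shifts shared between the two sides, the solutions depend on exactly $2\lceil\nu/4\rceil-1$ real parameters.
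\end{abstract}

\section{Discussion of Main Results}

Let
\[
F_L(x)=\frac{1}{1+e^{-x}},\qquad x\in\R,
\]
be the standard logistic cumulative distribution function (c.d.f.). Each logistic order statistic can be turned into the parent variable by adding and subtracting independent exponential variables. Several of the resulting identities are known to characterize $F_L$, mostly under regularity conditions; see George and Mudholkar \cite{GM81}, Lin and Hu \cite{LH08}, Ahsanullah, Yanev and Onica \cite{AYO12}, and Hu and Lin \cite{HL18}.

Equations with shifts on both sides are the least understood. Weso{\l}owski and Ahsanullah \cite{WA04} and Ahsanullah, Nevzorov and Yanev \cite{ANY10} treated neighboring order statistics with at most one exponential variable on each side, and \cite{ANY10} asks about linear combinations of exponential variables. For logistic order statistics two or three spacings apart, the characterizations in \cite{AYO12} use two or three simultaneous equations, and that paper asks whether fewer would do. Here we prove a uniqueness theorem for a single two-sided equation in which the shifts need not be exponential. We then decide which of the logistic identities are characterizations.

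Let $X_{k,n}$ be the $k$th smallest of $n$ independent observations with c.d.f.\ $F$. Write $F_{k,n}$ for its c.d.f.\ and $\phi_{k,n}$ for its characteristic function (ch.f.). Throughout, $1\le k\le n$, $1\le m\le N$, $(k,n)\ne(m,N)$, and
\[
p=m-k,\qquad q=(n-k)-(N-m).
\]
Random variables that are added or subtracted are always independent. Given the distributions of two real random variables $A$ and $B$, consider the equation
\begin{equation}\label{main}
X_{k,n}+A\eqd X_{m,N}-B
\end{equation}
for the unknown $F$. Define its set of {\it resonances} by
\[
{\cal R}=\left\{t>0:\ \E e^{it(A+B)}\in[0,\infty)\right\}.
\]

\head{Theorem 1} {\it Let $p,q\ge0$, and let $A$ and $B$ have finite means. Then $X_{k,n}$ has a finite mean for every solution of (\ref{main}). Two continuous solutions coincide if they have the same values of
\[
\E X_{k,n}\qquad\mbox{and}\qquad \phi_{k,n}(t),\quad t\in{\cal R}.
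\]
In particular, if $\cal R$ is empty, then (\ref{main}) has at most one continuous solution up to location.}

\head{Remark} The condition $p,q\ge0$ holds for any $k<m$ when $N=n$. Resonances play the role that periods play in the Choquet--Deny theorem. For example, $X_{1,1}+\log2\eqd X_{2,2}$ has the resonances $2\pi j/\log 2$, $j\ge1$. It is solved by every c.d.f.\ of the form $\exp\{-e^{-x}\omega(x)\}$ with $\omega$ of period $\log2$.

\vspace{0.3cm}The set $\cal R$ is often easy to find. Part (i) below addresses the uniqueness side of the question in \cite{ANY10}.

\head{Corollary} {\it Let $p,q\ge0$.

(i) Let $A$ and $B$ be sums of exponential variables with arbitrary positive rates, with $\nu\ge1$ terms in all. Then every solution of (\ref{main}) is continuous, and $\cal R$ has $\lceil\nu/4\rceil-1$ points. For $\nu\le4$ there is at most one solution up to location.

(ii) Let $A$ and $B$ be positive, with finite means and strictly decreasing densities on $(0,\infty)$. Then (\ref{main}) has at most one continuous solution up to location.

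(iii) Let $Z$ be standard normal. A continuous $F$ satisfies $X_{1,2}+|Z|\eqd X_{2,2}-|Z|$ if and only if it is normal with variance $2$.}

\vspace{0.3cm}We turn to the logistic distribution. Let $E'_j$ and $E''_j$ be standard exponential, and put
\[
S_{k,n}=\sum_{j=1}^{n-k}\frac{E'_j}{j}-\sum_{j=1}^{k-1}\frac{E''_j}{j}.
\]
If $F=F_L$, then $X_{k,n}+S_{k,n}$ has c.d.f.\ $F_L$ for all $k\le n$ (\cite{AYO12}, Lemma 1(ii)). Hence every translate of $F_L$ satisfies
\begin{equation}\label{logid}
X_{k,n}+S_{k,n}\eqd X_{m,N}+S_{m,N}.
\end{equation}
Exponential ch.f.'s have no zeros, so the terms common to both sides can be cancelled. This leaves $|p|+|q|$ exponential variables. If $pq\le0$, they all stand on one side. If $pq>0$, we may exchange the sides so that $p,q\ge1$, and (\ref{logid}) becomes
\begin{equation}\label{two}
X_{k,n}+\sum_{j=N-m+1}^{n-k}\frac{E'_j}{j}\eqd X_{m,N}-\sum_{j=k}^{m-1}\frac{E''_j}{j}.
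\end{equation}

\head{Theorem 2} {\it The translates of $F_L$ are the only c.d.f.'s satisfying (\ref{logid}) if and only if
\[
pq\le0\qquad\mbox{or}\qquad |p|+|q|\le4.
\]}

The next theorem describes the failure in the other cases. It also shows that none of the data in Theorem 1 can be omitted there.

\head{Theorem 3} {\it Let $p,q\ge1$ and $p+q\ge5$. Put $J=\lceil(p+q)/4\rceil-1$, and let $t_1,\ldots,t_J$ be the resonances of (\ref{two}). The map
\begin{equation}\label{coord}
F\longmapsto\left(\E X_{k,n},\ \phi_{k,n}(t_1),\ldots,\phi_{k,n}(t_J)\right)\in\R\times\C^J
\end{equation}
is one-to-one on the set of all solutions of (\ref{two}), and its image has non-empty interior. For every $\eta>0$, this remains true for the set of real analytic solutions with
\[
\left|\frac{F'(x)}{F(x)(1-F(x))}-1\right|\le\eta,\qquad x\in\R.
\]}

Let us compare these statements with earlier ones. The case $|p|+|q|=1$ of Theorem 2 is in \cite{HL18}. The other cases with $pq=0$ are proved there under prescribed tail asymptotics and, in general, analyticity (Theorems 5 and 6, Corollaries 7 and 8). The case $m=N=1$ is Theorem 2 of \cite{AYO12}, which assumes analyticity and monotone derivatives. All these assumptions are now removed.

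For $N=n$, equation (\ref{two}) is the one in Theorem 1 of \cite{AYO12}, with $p=q$ equal to the number of spacings. So one equation suffices for two spacings, but not for three or more. With unequal sample sizes, failure occurs already for
\[
X_{1,4}+E'_1+\frac{E'_2}{2}+\frac{E'_3}{3}\eqd X_{3,3}-E''_1-\frac{E''_2}{2}.
\]

Section 2 contains two auxiliary lemmas. Theorem 1 and its Corollary are proved in Section 3. Sections 4 and 5 treat the one-sided and the two-sided logistic identities, respectively, and together prove Theorems 2 and 3.

\section{Preliminaries}

Put
\[
(a,b)=(k,n-k+1),\qquad (c,d)=(m,N-m+1),
\]
so that $p=c-a$ and $q=b-d$. Let $I_{i,j}$ be the beta c.d.f.\ with parameters $i,j$. For every $F$ we have $F_{k,n}=I_{a,b}(F)$ and $F_{m,N}=I_{c,d}(F)$, so either function determines $F$. The function $\Psi=I_{a,b}\circ I_{c,d}^{-1}$ is an increasing homeomorphism of $[0,1]$, and
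\begin{equation}\label{Psi}
F_{k,n}=\Psi(F_{m,N}),\qquad
\Psi'(I_{c,d}(s))=\frac{n!\,\Gamma(c)\Gamma(d)}{N!\,\Gamma(a)\Gamma(b)}\,s^{-p}(1-s)^q .
\end{equation}
In particular, $\Psi$ is strictly concave when $p,q\ge0$.

The family (\ref{logid}) has two symmetries. Exchanging the sides replaces $(p,q)$ by $(-p,-q)$. Changing the sign of the observations replaces $(p,q)$ by $(-q,-p)$.

\head{Lemma 1} {\it Let $p,q\ge0$, let $A$ and $B$ have finite means, and let (\ref{main}) hold. Then $X_{k,n}$ and $X_{m,N}$ have finite means.}

\head{Proof.} Let $H$ be the common c.d.f.\ of the two sides of (\ref{main}). Then $\int|F_{k,n}-H|\,dx\le\E|A|$ and $\int|F_{m,N}-H|\,dx\le\E|B|$, so $F_{k,n}-F_{m,N}$ is integrable. By strict concavity there is $\theta>0$ such that $\Psi(v)-v\ge\theta\Psi(v)$ for $v\le1/2$, and $\Psi(v)-v\ge\theta(1-v)$ for $v\ge1/2$. Thus $F_{k,n}$ is integrable at $-\infty$ and $1-F_{m,N}$ is integrable at $+\infty$. Since $F_{m,N}\le F_{k,n}$, both means are finite. \hfill$\Box$

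\vspace{0.3cm}Write $D=d/dx$.

\head{Lemma 2} {\it Let $p,q\ge0$, $A=\sum_{j=1}^{\nu_1}E'_j/\alpha_j$ and $B=\sum_{j=1}^{\nu_2}E''_j/\beta_j$, where $\alpha_j,\beta_j>0$ and $\nu_1+\nu_2\ge1$. A c.d.f.\ $F$ solves (\ref{main}) if and only if
\begin{equation}\label{ode}
\prod_{j=1}^{\nu_1}\left(1+\frac{D}{\alpha_j}\right)F_{m,N}=\prod_{j=1}^{\nu_2}\left(1-\frac{D}{\beta_j}\right)F_{k,n}
\end{equation}
in the sense of generalized functions. Every solution is continuous.}

\head{Proof.} The operator $1\pm D/\alpha$ maps the c.d.f.\ of $Y\pm E'_1/\alpha$ to that of $Y$. Hence $\prod(1+D/\alpha_j)\prod(1-D/\beta_j)$ maps the c.d.f.'s of the two sides of (\ref{main}) to the two sides of (\ref{ode}). Its kernel contains no non-zero bounded function, which proves the equivalence.

Let $r=\max(\nu_1,\nu_2)$ and write (\ref{ode}) as
\[
\sum_{l=0}^rD^lV_l=0,\qquad V_l=s_lF_{m,N}-(-1)^ls'_lF_{k,n}.
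\]
Here $s_l$ and $s'_l$ are the elementary symmetric functions of the $1/\alpha_j$ and of the $1/\beta_j$. Integrating $r-1$ times shows that $DV_r+V_{r-1}$ is a continuous function. Since $V_r$ is right-continuous, it is therefore locally Lipschitz. Unless $\nu_1=\nu_2$ is even, $V_r$ is a strictly monotone continuous function of $F$, and so $F$ is continuous.

Let $\nu_1=\nu_2$ be even, and suppose that $F$ jumps at $x_0$. The strictly convex function $s_rv-s'_r\Psi(v)$ then takes equal values at $F_{m,N}(x_0-)$ and $F_{m,N}(x_0)$. So $V_r$ is non-increasing to the left of $x_0$ and non-decreasing to the right, whence $V_r'(x_0-)\le V_r'(x_0+)$. But $V_{r-1}=s_{r-1}F_{m,N}+s'_{r-1}F_{k,n}$ jumps upward at $x_0$, so $V_r'$ jumps downward. This is a contradiction. \hfill$\Box$

\section{Arbitrary Shifts: Proof of Theorem 1}

The main step is a statement about any two continuous distributions, in which no shifts appear. Write $\hat f(t)=\int e^{itx}f(x)\,dx$.

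\head{Lemma 3} {\it Let $p,q\ge0$. Let $F\ne G$ be continuous c.d.f.'s such that
\[
f=F_{m,N}-G_{m,N}\qquad\mbox{and}\qquad g=F_{k,n}-G_{k,n}
\]
are integrable. Then there is a real $t$ for which $\hat f(t)\overline{\hat g(t)}$ is real and strictly positive.}

\vspace{0.3cm}The proof rests on the monotonicity of $g/f$. It was suggested by frequency criteria for feedback systems with a time-varying gain; see Freedman and Zames \cite{FZ68}. No result from that theory is needed.

\head{Proof.} Both $f$ and $g$ are continuous, have bounded variation, and tend to zero at $\pm\infty$. They are non-zero exactly on the open set $\Omega=\{F\ne G\}$. On $\Omega$ put $\kappa=g/f$. By (\ref{Psi}), $\kappa(x)$ is the slope of the chord of $\Psi$ between $F_{m,N}(x)$ and $G_{m,N}(x)$. Both ends of this chord are non-decreasing in $x$. Hence $\kappa$ is positive and non-increasing on $\Omega$.

On a component $(x_1,x_2)$ of $\Omega$ the function $f$ is not constant, so the chord moves. By strict concavity, $\kappa$ is not constant there. Since $\kappa f^2=fg$ tends to zero at $x_1$ and $x_2$, integration by parts gives
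\[
\int_{x_1}^{x_2}g\,df=\frac12\int_{x_1}^{x_2}\kappa\,d(f^2)=\frac12\int_{x_1}^{x_2}f^2\,d(-\kappa)>0.
\]
Summing over the components, we obtain
\begin{equation}\label{pos}
\int_\R g\,df>0.
\end{equation}

For $x,y\in\Omega$, monotonicity gives
\[
\kappa(y)=\min\{\kappa(x),\kappa(y)\}+(\kappa(y)-\kappa(x))\,{\bf 1}_{\{x>y\}}.
\]
Multiply by $e^{it(x-y)}f(x)f(y)$ and integrate over $\Omega^2$. Each of the three integrands is bounded by $|f(x)g(y)|$. The result is
\begin{equation}\label{split}
\hat f(t)\overline{\hat g(t)}=M(t)+\Phi(t),\qquad t\in\R,
\end{equation}
where
\[
M(t)=\int_0^\infty\left|\int_{\{\kappa>\lambda\}}e^{itx}f(x)\,dx\right|^2d\lambda\ge0,\qquad
\Phi(z)=\int_0^\infty e^{izs}\gamma(s)\,ds,
\]
and
\[
\gamma(s)=\int_\R\left[f(y+s)g(y)-g(y+s)f(y)\right]dy=\int_\R\left(\int_{x-s}^{x+s}g(y)\,dy\right)df(x).
\]
The function $\gamma$ is real and integrable. Thus $\Phi$ is continuous in the closed upper half-plane, analytic in its interior, and tends to zero at infinity.

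The last formula shows that $\gamma(s)/s$ is bounded and tends to $2\int g\,df$ as $s\downarrow0$. By dominated convergence,
\[
y^2\Phi(iy)=\int_0^\infty e^{-s}\,y\,\gamma(s/y)\,ds\longrightarrow2\int g\,df,\qquad y\to\infty .
\]
In view of (\ref{pos}), $\Phi$ takes a positive real value. By compactness it has a largest real value in the closed half-plane. As $\Phi$ is not constant, the open mapping theorem shows that this value is not taken at an interior point. Hence $\Phi(t)>0$ for some real $t$, and (\ref{split}) completes the proof. \hfill$\Box$

\head{Proof of Theorem 1.} The means are finite by Lemma 1. Let $F\ne G$ be continuous solutions, and define $f$ and $g$ as in Lemma 3. They are integrable by Lemma 1. Subtracting the two equations gives $\E g(x-A)=\E f(x+B)$. If $\phi_A$ and $\phi_B$ are the ch.f.'s of the shifts, this means $\hat g\,\phi_A=\hat f\,\overline{\phi_B}$. Therefore
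\[
|\hat g(t)|^2\,\E e^{it(A+B)}=\hat f(t)\overline{\hat g(t)}\,|\phi_B(t)|^2 .
\]
Take $t$ from Lemma 3; by conjugation we may assume $t\ge0$. Then $\hat g(t)\ne0$, and the last identity shows that $t=0$ or $t\in{\cal R}$. But $-\hat g(0)$ is the difference between the two values of $\E X_{k,n}$, and $-it\hat g(t)$ is the difference between the two values of $\phi_{k,n}(t)$. So the data of $F$ and $G$ differ.

Finally, translates of solutions are solutions, and a translation makes the means agree. This gives the last assertion. \hfill$\Box$

\head{Proof of the Corollary.} (i) Continuity is part of Lemma 2. If the rates are $\lambda_1,\ldots,\lambda_\nu$, the ch.f.\ of $A+B$ has no zeros and has argument $\sum_j\arctan(t/\lambda_j)$. This function maps $(0,\infty)$ bijectively onto $(0,\nu\pi/2)$, an interval containing $\lceil\nu/4\rceil-1$ multiples of $2\pi$.

(ii) For a strictly decreasing density $w$ and $t>0$ we have $\int_0^\infty w(x)\sin tx\,dx>0$, as is seen by pairing consecutive half-periods. So $\phi_A(t)$ and $\phi_B(t)$ lie in the open upper half-plane, and their product is not in $[0,\infty)$.

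(iii) Let $F$ be normal with variance $2$. The mean $Y$ of two observations is independent of their half-difference $Z'$, which is standard normal. The two sides are $Y-|Z'|+|Z|$ and $Y+|Z'|-|Z|$, and they have the same distribution. The converse follows from (ii). \hfill$\Box$

\section{One-Sided Logistic Identities: $pq\le0$}

Here we prove that (\ref{logid}) has only logistic solutions when $pq\le0$. By the two symmetries we may assume $p\le0<q$. Put $v=F_{m,N}$. After cancellation, (\ref{logid}) reads
\begin{equation}\label{wave}
v(x)=\E\,\Psi(v(x-S)),\qquad S=\sum_{j=d}^{b-1}\frac{E'_j}{j}-\sum_{j=c}^{a-1}\frac{E''_j}{j}.
\end{equation}
Since $S$ has a density, $v$ is continuous. We must show that $v$ is a translate of $V=I_{c,d}(F_L)$. Equation (\ref{wave}) is a travelling wave equation, and we adapt two known uniqueness arguments: comparison with translates (cf.\ Chen \cite{Ch97}) and comparison of tails (cf.\ Diekmann and Kaper \cite{DK78}).

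\head{Proof of Theorem 2 when $p<0<q$.} The density of $S$ is positive everywhere, so $0<v<1$. Translate $v$ so that $v(0)=V(0)$. By (\ref{Psi}), there is $\theta>0$ such that $\Psi'\le1/2$ on $(0,\theta]\cup[1-\theta,1)$. Choose $R>0$ with $v(-R)\le\theta$ and $V(R)\ge1-\theta$, and put
\[
\tau=\max_{|x|\le R}\left\{V^{-1}(v(x))-x\right\}\ge0,\qquad W(x)=V(x+\tau).
\]
Then $v\le W$ on $[-R,R]$, with equality at some $x_0$.

If $v(x)>W(x)$, then $|x|>R$, and the two values both lie in $(0,\theta]$ or both lie in $[1-\theta,1)$. Thus $\Psi(v)-\Psi(W)\le(v-W)^+/2$ everywhere. Both $v$ and $W$ solve (\ref{wave}), so $\sup(v-W)^+\le\frac12\sup(v-W)^+$. Hence $v\le W$ on $\R$. At $x_0$, equation (\ref{wave}) says that the continuous non-negative function $\Psi(W)-\Psi(v)$ has zero integral against a positive density. Therefore $v=W$. \hfill$\Box$

\head{Proof of Theorem 2 when $p=0<q$.} Put $\Pi(s)=\prod_{j=d}^{b-1}(1+s/j)$ and $K=\Pi(a)$. Now $S\ge0$ and $\E e^{-sS}=1/\Pi(s)$. By (\ref{Psi}),
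\begin{equation}\label{kpp}
\Psi'(0)=K,\qquad 0<\Psi'<K\ \mbox{ on }(0,1),\qquad \Psi(y)=Ky+O(y^{1+1/a}).
\end{equation}

We first show that $v(x)=O(e^{\sigma x})$ as $x\to-\infty$, for every $\sigma\in(0,a)$. Choose $x_0$ so that $\Psi(v(x))\ge\Pi(\sigma)v(x)$ for $x\le x_0$. By (\ref{wave}), the function $y(x)=e^{-\sigma x}v(x)$ satisfies
\[
y(x)\ge\E\,y(x-S^*),\quad x\le x_0,\qquad\mbox{where}\quad S^*=\sum_{j=d}^{b-1}\frac{E'_j}{j+\sigma}.
\]
So $y$, evaluated along the random walk that starts at $x_0$ and has steps distributed as $-S^*$, is a non-negative supermartingale. Given $x\le x_0-1$, stop the walk when it first falls below $x+1$. By lack of memory, it then lies in $[x,x+1]$ with probability at least $P(S^*\le1)$. On this interval $y\ge e^{-\sigma}y(x)$. Hence $y(x_0)\ge P(S^*\le1)e^{-\sigma}y(x)$, which is the claimed bound.

Equation (\ref{wave}) implies $\Pi(D)v=\Psi(v)$. Taking $\sigma$ close to $a$ and using (\ref{kpp}), we get
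\[
(\Pi(D)-K)v=O(e^{(a+1/2)x}),\qquad x\to-\infty.
\]
The polynomial $\Pi-K$ has the simple root $a$. Its other roots have real part less than $a$, because $|\Pi(s)|>K$ when ${\rm Re}\,s\ge a$ and $s\ne a$. Variation of constants, with integration from $-\infty$, writes $v$ as a solution of the homogeneous equation plus $O(e^{(a+1/2)x})$. The bound just proved excludes all roots except $a$. Thus
\[
v(x)=Ce^{ax}+O(e^{(a+1/2)x}),\qquad C\ge0.
\]
If $C>0$, let $W$ be the translate of $V$ with the same leading term. If $C=0$, let $W=0$. In both cases $W$ solves (\ref{wave}), and $|v-W|e^{-ax}$ is integrable over $\R$. Therefore
\[
\int|v-W|e^{-ax}dx\le\frac1K\int|\Psi(v)-\Psi(W)|e^{-ax}dx .
\]
By (\ref{kpp}), this forces $v=W$. As $v$ is a c.d.f., it is a translate of $V$. \hfill$\Box$

\section{Two-Sided Logistic Identities: $pq>0$}

We may assume $p,q\ge1$. Theorem 1 and Corollary (i) give Theorem 2 for $p+q\le4$, and also the injectivity in Theorem 3. It remains to construct solutions when $p+q\ge5$. Dimension below means topological dimension. We use two facts from Hurewicz and Wallman \cite{HW41}, Chapters IV and VI.

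\vspace{0.2cm}(D1) A subset of $\R^r$ has dimension $r$ if and only if it has non-empty interior.

(D2) A continuous map from a compact metric space of dimension less than $r$ into $\R^r$ can be uniformly approximated by continuous maps that omit the value $0$.

\vspace{0.2cm}For a smooth function $F$ with values in $(0,1)$, put $\Fb=1-F$ and define $h$ by
\begin{equation}\label{h}
F'=F\Fb\,(1+h).
\end{equation}
The translates of $F_L$ correspond to $h\equiv0$. The function $1+h$ is the variable $w$ of \cite{AYO12}. If $|h|\le1/2$ on $\R$, then $F$ is a strictly increasing c.d.f.\ with exponentially small tails.

\head{Lemma 4} {\it Let $p,q,J$ be as in Theorem 3, and let $0<\eta\le1/2$. There are a compact metric space $\cal K$ of dimension at least $2J$ and distinct real analytic solutions $F_\zeta$, $\zeta\in\cal K$, of (\ref{two}) with the following properties. They all satisfy $|h|\le\eta$, they have the same value at $0$, and $F_\zeta(x)$ is continuous in $\zeta$ for each $x$.}

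\head{Proof.} By the two symmetries we may assume $q\ge p$, so that $q\ge3$.

\vspace{0.2cm}{\it The equation for $h$.} Put $\pi_{i,j}=\Gamma(i+j)F^i\Fb^j/(\Gamma(i)\Gamma(j))$. We have $DI_{i,j}(F)=\pi_{i,j}(1+h)$, and the standard recurrences for the incomplete beta function give
\begin{align*}
(1+D/j)\,I_{i,j}(F)&=I_{i,j+1}(F)+\pi_{i,j}h/j,\\
(1-D/i)\,I_{i,j}(F)&=I_{i+1,j}(F)-\pi_{i,j}h/i.
\end{align*}
By Lemma 2, the equation to be solved is
\[
\prod_{j=d}^{b-1}(1+D/j)\,I_{c,d}(F)=\prod_{i=a}^{c-1}(1-D/i)\,I_{a,b}(F).
\]
Apply the first recurrence repeatedly on the left and the second on the right. The term $I_{c,b}(F)$ appears on both sides and cancels. With $D_{i,j}=D+(i\Fb-jF)(1+h)$ we have $D(\pi_{i,j}y)=\pi_{i,j}D_{i,j}y$, and what remains is
\begin{equation}\label{heq}
N!\,F^p\,{\cal Q}=(-1)^p\,n!\,\Fb^q\,{\cal P},
\end{equation}
where
\begin{align*}
{\cal Q}&=\sum_{j=d}^{b-1}\frac{\Gamma(c+j)}{\Gamma(c+d)}\,\Fb^{j-d}\prod_{l=j+1}^{b-1}(D_{c,j}+l)\,h,\\
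{\cal P}&=\sum_{i=a}^{c-1}\frac{\Gamma(i+b)}{\Gamma(a+b)}\,(-F)^{i-a}\prod_{l=i+1}^{c-1}(D_{i,b}-l)\,h.
\end{align*}
By (\ref{h}), these are polynomials in $F,h,h',\ldots$. Three properties can be read off the formulas. By the linear part we mean the part of degree one in $h,h',\ldots$.

\vspace{0.2cm}(a) ${\cal Q}=h^{(q-1)}+{\cal Q}_1$. Each monomial of ${\cal Q}_1$ has at least one factor $h^{(i)}$, $i\ge0$, and the orders of these factors add up to at most $q-2$. The same holds for ${\cal P}=h^{(p-1)}+{\cal P}_1$ with $p$ in place of $q$; if $p=1$, then ${\cal P}_1=0$.

(b) The linear part of $\cal Q$ at $F=1$ is $\prod_{l=1}^{q-1}(D+l)h$. The linear part of $\cal P$ at $F=0$ is $\prod_{l=1}^{p-1}(D-l)h$.

(c) For $0\le F\le1$, the coefficient of $h^{(q-2)}$ in the linear part of $\cal Q$ is
\[
\sum_{l=d+1}^{b-1}(c\Fb-dF+l)+(c+d)\Fb>0 .
\]
For $p\ge2$, the coefficient of $h^{(p-2)}$ in the linear part of $\cal P$ is
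\[
\sum_{l=a+1}^{c-1}(a\Fb-bF-l)-(a+b)F<0 .
\]

Equations (\ref{h}) and (\ref{heq}) form an autonomous system for $F$ and $\xi=(h,\ldots,h^{(q-2)})$. It is analytic wherever the coefficient of $h^{(q-1)}$ in (\ref{heq}) is non-zero, and the line $\xi=0$ is invariant. By (b), the point $(F,\xi)=(1,0)$ is an equilibrium with negative eigenvalues. Its stability and continuous dependence on initial data give the following fact.

\vspace{0.2cm}(S) Let $F_0\in(0,1)$, and let the coefficient of $h^{(q-1)}$ have no zero in $[F_0,1]$. Then an orbit starting at $(F_0,\xi)$ with $|\xi|$ small enough exists for all later $x$ and satisfies $|h|\le\eta$ there.

\vspace{0.2cm}If $p=q$, then $(0,0)$ is an equilibrium with positive eigenvalues, again by (b). So the analogue of (S) holds backward in $x$, with $[0,F_0]$ in place of $[F_0,1]$.

\vspace{0.2cm}{\it Case 1: $p=q$ is odd.} The coefficient of $h^{(q-1)}$ is proportional to $F^p+\Fb^p$ and has no zero. We take $F(0)=1/2$ and let $\cal K$ be a small closed ball of initial values $\xi(0)$. Its dimension is $p-1=2J$.

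\vspace{0.2cm}{\it Case 2: $p=q$ is even.} Now (\ref{heq}) reads
\[
(F^p-\Fb^p)\,h^{(p-1)}=U(F,\xi),\qquad U=\Fb^p{\cal P}_1-F^p{\cal Q}_1.
\]
By (c), $\mu=\partial U/\partial h^{(p-2)}$ is negative near $(1/2,0)$. So near the origin the set $\{\xi:U(1/2,\xi)=0\}$ is a manifold of dimension $p-2=2J$. Let $\cal K$ be a small closed ball about $0$ in this manifold.

Multiply the vector field by $F^p-\Fb^p$. The new field is polynomial and vanishes at $(1/2,\zeta)$ for each $\zeta\in\cal K$. Its Jacobian there is lower triangular, with diagonal
\[
\left(p\,2^{-p}(1+h),\,0,\ldots,0,\,\mu\right).
\]
There is exactly one positive eigenvalue, and its eigenvector has a non-zero $F$-component. By the strong unstable manifold theorem, an invariant analytic curve $\xi=\xi_\zeta(F)$ passes through $(1/2,\zeta)$. It is defined on a fixed neighborhood of $F=1/2$ and depends continuously on $\zeta$, and $\xi_0\equiv0$.

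Parametrize this curve by (\ref{h}), with $F(0)=1/2$. This gives an analytic function that satisfies (\ref{heq}) for small $x\ne0$, and by continuity at $x=0$. If $\cal K$ is small enough, (S) and its backward analogue extend it to $\R$ with $|h|\le\eta$.

\vspace{0.2cm}{\it Case 3: $\ell=q-p>0$.} Here (S) holds for every $F_0$, but the system is singular at $F=0$. We separate slow and fast variables. Put
\[
\varepsilon=\left(\frac{N!\,F^p}{n!\,\Fb^q}\right)^{1/\ell},\qquad\mbox{so that}\quad
\varepsilon'=\lambda\varepsilon,\quad\lambda=\frac{(p\Fb+qF)(1+h)}{\ell}.
\]
Replace $\xi$ by $u=(h,\ldots,h^{(p-2)})$, which is absent if $p=1$, and $v=(v_0,\ldots,v_{\ell-1})$, where
\[
v_0={\cal P},\qquad v_i=\varepsilon^ih^{(p-1+i)}\quad(1\le i\le\ell-1).
\]
Equation (\ref{heq}) says that $\varepsilon^{\ell-1}h^{(q-1)}=(-1)^pv_0/\varepsilon-\varepsilon^{\ell-1}{\cal Q}_1$. A monomial of ${\cal Q}_1$ with factors of orders $n_j$ has $\sum(n_j-p+1)^+\le\ell-1$, by (a). So $\varepsilon^{\ell-1}{\cal Q}_1$ is a polynomial in $\varepsilon,F,u,v$, and the system takes the form
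\begin{equation}\label{sf}
u'=f(\varepsilon,F,u,v),\qquad v'=\varepsilon^{-1}Cv+g(\varepsilon,F,u,v),
\end{equation}
where $Cv=(v_1,\ldots,v_{\ell-1},(-1)^pv_0)$. Here $f$, $g$ and $h$ are polynomials in $\varepsilon,F,u,v$ that vanish when $(u,v)=0$. By (b), $\partial_uf(0)$ has the eigenvalues $1,\ldots,p-1$.

The matrix $C$ is orthogonal, and its eigenvalues are the roots of $\omega^\ell=(-1)^p$. Split $v=v^++v^-$ along the orthogonal invariant subspaces belonging to ${\rm Re}\,\omega>0$ and ${\rm Re}\,\omega\le0$. For some $c_0>0$,
\[
\langle v^+,Cv\rangle\ge c_0|v^+|^2,\qquad\langle v^-,Cv\rangle\le0.
\]
The roots with positive real part are $e^{i\pi j/\ell}$ with $j\equiv p\pmod 2$ and $|j|<\ell/2$. Their number equals the number of even integers in $(p-\ell/2,\,p+\ell/2)$. The interval $(-p-\ell/2,\,p-\ell/2]$ contains $p$ even integers. The union of the two intervals is $(-(p+q)/2,\,(p+q)/2)$, which contains $2J+1$. Therefore $z=(u,v^+)$ ranges over a space of dimension exactly $2J$.

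Since $C$ may have purely imaginary eigenvalues, we make a further change of variables. Put $v=\varepsilon(\tilde v-\psi)$, where $\psi=C^{-1}g(0,F,u,0)$. Then
\[
\tilde v'=\varepsilon^{-1}C\tilde v+\frac{g(\varepsilon,F,u,\varepsilon(\tilde v-\psi))-g(0,F,u,0)}{\varepsilon}-\lambda(\tilde v-\psi)+\psi' .
\]
The new system again has the form (\ref{sf}), with polynomials vanishing at $(u,\tilde v)=0$. The matrix $\partial_uf(0)$ is unchanged. The functions $f$ and $\psi'$ depend on $\tilde v$ only through $\varepsilon\tilde v$. So the new $\partial_vf(0)$ is zero, and the new $\partial_vg(0)$ is the old one minus $(p/\ell)I$.

Let $L$ be the original $\partial_vg(0)$. After repeating this step sufficiently often, we may assume that
\[
\partial_vf(0)=0,\qquad\partial_vg(0)=L-\beta I,\qquad\beta\ge2\|L\|+2.
\]
A linear change of $u$ makes $\partial_uf(0)$ diagonal, and a rescaling of $u$ makes $\|\partial_ug(0)\|\le1$.

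Consider the box ${\cal B}=\{|u|\le\rho,\ |v^+|\le\rho,\ |v^-|\le\rho\}$ for $0<F\le F_0$. As $F_0$ and $\rho$ tend to zero, we have on its faces
\begin{align*}
\langle u,u'\rangle&\ge(1-o(1))\rho^2&&\mbox{if }|u|=\rho,\\
\langle v^+,v'\rangle&\ge(c_0/\varepsilon-O(1))\rho^2&&\mbox{if }|v^+|=\rho,\\
\langle v^-,v'\rangle&\le(-1+o(1))\rho^2&&\mbox{if }|v^-|=\rho.
\end{align*}
Fix $F_0$, and then $\rho$, so small that the three signs are strict, that $|h|\le\eta$ in $\cal B$, and that (S) applies to all of $\{F_0\}\times\cal B$.

We finish with Wa\.zewski's exit argument. Start at $x=0$ from $F=F_0$ and $\zeta=(z,v^-)\in\cal B$, and follow the orbit backward. While it stays in $\cal B$, the value of $F$ decreases and remains positive. The orbit can leave $\cal B$ only through $|v^-|=\rho$, and it crosses this face transversally. Hence the time $T(\zeta)\in[0,\infty]$ taken to reach this face is continuous in $\zeta$. Put
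\[
\Xi(\zeta)=e^{-T}v^-(-T)\quad\mbox{if }T<\infty,\qquad\Xi(\zeta)=0\quad\mbox{if }T=\infty.
\]
This map is continuous and equals $v^-$ on the face $|v^-|=\rho$. Let ${\cal K}=\Xi^{-1}(0)$; if $v^-$ is absent, then ${\cal K}={\cal B}$. Each $\zeta\in\cal K$ gives a solution on $\R$ with $|h|\le\eta$.

Suppose that $\dim{\cal K}<2J$. By (D2) and Tietze's extension theorem, there is a continuous map $Z:{\cal B}\to\R^{2J}$ with $|Z-z|\le\rho/2$ and with no zero on $\cal K$. Then $(Z,\Xi)$ has no zero in $\cal B$. On the boundary of $\cal B$, either $|z|\ge\rho$ or $\Xi=v^-\ne0$. So the linear homotopy from $(Z,\Xi)$ to the identity has no zero there, and $(Z,\Xi)$ has Brouwer degree one. This contradiction proves $\dim{\cal K}\ge2J$.

\vspace{0.2cm}In all three cases the solutions are analytic and depend continuously on $\zeta$. They are distinct, because $\zeta$ is determined by the derivatives of $F_\zeta$ at $0$. \hfill$\Box$

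\head{End of the proofs of Theorems 2 and 3.} For $F=F_\zeta$ put
\[
\Theta(\zeta)=\left(e^{-it_j\E X_{k,n}}\,\phi_{k,n}(t_j)\right)_{1\le j\le J}\in\C^J.
\]
The $F_\zeta$ have uniformly exponentially small tails, so $\Theta$ is continuous. If $\Theta(\zeta)=\Theta(\zeta')$, then $F_\zeta$ and $F_{\zeta'}$ are translates of each other by Theorem 1. They are strictly increasing and agree at $0$, so $\zeta=\zeta'$.

Thus $\Theta$ is a homeomorphism of $\cal K$ onto its image. By (D1), this image contains a non-empty open set $O\subset\C^J$. The image under (\ref{coord}) of the translates of the $F_\zeta$ then contains the open set
\[
\left\{(s,e^{it_1s}w_1,\ldots,e^{it_Js}w_J):\ s\in\R,\ w\in O\right\}.
\]
This proves Theorem 3. At most one $F_\zeta$ is a translate of $F_L$, and $J\ge1$, so the proof of Theorem 2 is also complete. \hfill$\Box$

\section{Concluding Remarks}

The number four in Theorem 2 has a simple source. Each exponential shift turns a ch.f.\ through less than a right angle, so five are needed to bring it back to the positive axis. For the two-sided logistic identities, each return adds two real parameters to the family of solutions.

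Theorem 1 uses order statistics only through the strict concavity of the increasing homeomorphism $\Psi$. The same proof therefore applies to two upper record values from a continuous $F$, and to variables with c.d.f.'s $F^\alpha$ and $F^\beta$, $0<\alpha<\beta$.

Theorem 2 also bears on the model in which an unknown common variable is added to every observation. For errors bounded below, and under further regularity conditions, two order statistics identify this model; see Konstantopoulos and Yuan \cite{KY19} for the two largest, and Cho, Luo and Xiao \cite{CLX24} for the joint distribution of any two. On the whole line, two marginal distributions need not be enough. Let $N=n$ and $m-k\ge3$. Let the $X_i$ be standard logistic, and let the $Y_i$ follow a solution of (\ref{two}) that is not a translate of $F_L$. Take $T\eqd Y_{k,n}$ and $T'\eqd X_{k,n}$ independent of the samples. Comparing ch.f.'s gives $T+X_{j,n}\eqd T'+Y_{j,n}$ for both $j=k$ and $j=m$.

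Theorem 1 does not assert that a solution exists, and we have not determined the shifts for which one does. It would also be of interest to describe the image of the map (\ref{coord}) exactly.

\end{document}
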